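\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\texttt{AAA}}

\begin{document}
\title{The Price of Not Restarting: Exact Convergence Orders of Adjusted Anderson Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the exact order, after any number of steps, of the restart-free Adjusted Anderson Acceleration (\AAA) of Ye, Lin, Chang and Zhang.
Let $n$ be the dimension and $m$ the rank of the initial Jacobian error.
For both the greedy and the random version, the error after $k$ steps has order $L_k$ in the initial error, where $L_0=\dots=L_m=1$ and
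\[ L_{k+1}=L_k+L_{\max\{\lfloor (k-m)/2\rfloor,\;k-n\}}. \]
For the random version, the upper bound has dimension-free constants, and all of these exponents are exact on almost every smooth problem.
For the greedy version, one run on an explicit problem attains all of them.
During the first $2n-m$ steps, $L_k$ follows the binary partition function, which grows like $k^{(1/2+o(1))\log_2k}$.
Afterwards it grows like $\tau_n^k$, where $\tau_n^{n+1}=\tau_n^n+1$, however small $m$ is.
Consequently, a restart can make the method faster: restarting every $n$ steps strictly raises the R-order once $m\le n-(1+o(1))n/\log n$.
\end{abstract}

\section{Introduction}

We consider the system
\begin{equation}\label{eq:prob}
F(x)=0,
\end{equation}
where $F:\RR^n\to\RR^n$ is continuously differentiable with Jacobian $J(x)$ and has a nondegenerate root $x_*$.
Anderson acceleration \cite{anderson} and quasi-Newton methods \cite{broyden} solve Eq.~\eqref{eq:prob} by adding low-rank corrections to an initial approximation $B_0$ of $J_*=J(x_*)$.
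Type-I Anderson methods are usually restarted to keep these corrections stable \cite{gayschnabel,zhang}.
Ye, Lin, Chang and Zhang \cite{ye} introduced a method that needs no restart, Adjusted Anderson Acceleration (\AAA).
They proved that its greedy and random versions converge $n$-step super quadratically, that is, $r_{k+n+1}=o(r_k^2)$ for $r_k=\norm{x_k-x_*}$.

The update of \AAA{} is an adjoint Broyden update \cite{sgw} with a freely chosen direction.
When the direction is the step, Griewank, Schlenkrich and Walther \cite{gsw} proved that the R-order is at least the positive root $\tau_n$ of $\tau^{n+1}=\tau^n+1$.
They describe this as the best order to be expected on general problems.
Estimates of the corresponding form $r_{k+1}\le Cr_kr_{k-n}$ also occur in the proofs of \cite{ye}, and Kumada, Marumo and Takeda \cite{kumada} recently obtained an analogous rate for a BFGS method.
Other explicit rates guarantee about $k\log k$ or $k^2/n$ correct digits after $k$ steps \cite{lin,yebroyden,liuluo}.
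Structure can change the picture in either direction.
Mannel \cite{mannel} showed that Broyden's method is faster when some equations are affine and $B_0$ represents them exactly.
Evans, Pollock, Rebholz and Xiao \cite{evans} showed that Anderson acceleration can slow down an iteration that is already quadratically convergent.

These results do not say what \AAA{} does with a good initial matrix.
Suppose that $B_0-J_*$ has rank $m$.
For example, let $B_0=I$ and $F(x)=A(x)^{-1}\Phi(x)$, where $A(x)$ is the Jacobian of $\Phi$ with a coupling of rank $m$ left out.
On a linear problem, \AAA{} recovers $J_*$ after $m$ updates, so one may expect $m$ to replace $n$ in the nonlinear rate.
On the other hand, a method that never restarts keeps corrections that were computed from outdated Jacobians.
We therefore ask: \emph{how fast does \AAA{} converge as a function of $k$, $m$ and $n$, and is there a price for never restarting?}

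This paper answers both parts.
The Jacobian error behaves like a queue: every step removes its oldest rank-one term and appends two new ones, until there are $n$ terms.
This leads to $r_{k+1}\approx r_kr_{\lfloor(k-m)/2\rfloor}$ in a first phase and to $r_{k+1}\approx r_kr_{k-n}$ in a second.
Theorem~\ref{thm:upper} proves the resulting bound $r_k\le(Cr_0)^{L_k}$.
For the random version and fixed $m$, it gives a superpolynomial number of correct digits, uniformly in the dimension.
Theorems~\ref{thm:random} and~\ref{thm:greedy} show that none of the exponents $L_k$ can be improved, and that the R-order on almost every problem is exactly $\tau_n$ for the random version, even if $m=1$.
Finally, Theorem~\ref{thm:restart} shows that a periodic restart gives an R-order bounded below in terms of $m$ alone.

\section{Preliminaries}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $e_1,\dots,e_n$ for the coordinate vectors, and $[q]=\{1,\dots,q\}$.
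Throughout, $1\le m\le n$.

\begin{defn}[R-order]
The R-order of a sequence $x_k\to x_*$ is $\liminf_{k\to\infty}(\log(1/r_k))^{1/k}$.
\end{defn}

\subsection{Two Assumptions}
We work under the assumptions of \cite{ye}.

\begin{assume}\label{ass:lip}
For some $M>0$, we have $\norm{J(x)-J_*}_F\le M\norm{x-x_*}$ whenever $\norm{x-x_*}\le r_0$.
\end{assume}

\begin{assume}\label{ass:inv}
The matrix $J_*$ is invertible. We put $c=\norm{J_*^{-1}}$.
\end{assume}

\subsection{Adjusted Anderson Acceleration}
Given $x_0$ and $B_0$, the method computes
\[
x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}=B_k-u_ku_k^\top R_k,
\]
where $R_k=B_k-J(x_k)$ and $u_k=R_ks_k/\norm{R_ks_k}$, with $u_k=0$ if $R_ks_k=0$.
The \emph{greedy} version takes a coordinate vector $s_k$ maximizing $\norm{R_ks_k}$.
The \emph{random} version takes independent $s_k\sim\mathcal N(0,I)$.

Put $E_k=B_k-J_*$, $D_k=J(x_k)-J_*$ and $Q_k=I-u_ku_k^\top$.
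Then $R_k=E_k-D_k$ and $Q_kR_ks_k=0$, so
\begin{equation}\label{eq:E}
E_{k+1}=Q_kE_k+u_ku_k^\top D_k=Q_kR_k+D_k,\qquad E_{k+1}s_k=D_ks_k.
\end{equation}
With $g_k=F(x_k)-J_*(x_k-x_*)$, the iterates satisfy
\begin{equation}\label{eq:x}
B_k(x_{k+1}-x_*)=E_k(x_k-x_*)-g_k,\qquad \norm{g_k}\le Mr_k^2/2.
\end{equation}
The following estimates are essentially those of \cite{ye}, with the spectral norm in the initial condition.

\begin{lemma}\label{lem:basic}
Suppose that Assumptions~\ref{ass:lip} and~\ref{ass:inv} hold and that
\begin{equation}\label{eq:init}
c(\norm{E_0}+4Mr_0)\le1/3.
\end{equation}
Then, for any choice of directions, every $B_k$ is invertible and
\begin{align}
r_{k+1}&\le\tfrac32c(\norm{E_k}+Mr_k/2)\,r_k\le r_k/2,\label{eq:half}\\
\norm{E_ks_i}&\le2Mr_i\norm{s_i}\qquad(i<k).\label{eq:hered}
\end{align}
\end{lemma}
\begin{proof}
If Eq.~\eqref{eq:init} holds at index $k$, then $\norm{B_k^{-1}}\le3c/2$, and Eq.~\eqref{eq:x} gives Eq.~\eqref{eq:half}.
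Since $\norm{E_{k+1}}\le\norm{E_k}+Mr_k$, Eq.~\eqref{eq:init} then holds at index $k+1$.
By Eq.~\eqref{eq:E}, $\norm{E_ks_i}\le\sum_{j=i}^{k-1}\norm{D_js_i}$, which gives Eq.~\eqref{eq:hered}.
\end{proof}

\section{Adjusted Anderson Acceleration From the Perspective of a Queue}\label{sec:queue}

In this section, we rewrite the update as an operation on a list of rank-one terms.
We then study the sequence of exponents that this form suggests.

\subsection{The Update in Queue Form}

\begin{prop}\label{prop:queue}
Let $E_k=\sum_{i=1}^qy_iz_i^\top$ with $z_1^\top s_k\ne0$. Put $z=z_1/(z_1^\top s_k)$ and $\Pi=I-zs_k^\top$. Then
\begin{equation}\label{eq:queue}
E_{k+1}=\sum_{i=2}^q(Q_ky_i)(\Pi z_i)^\top+(Q_kD_ks_k)z^\top+u_k(D_k^\top u_k)^\top.
\end{equation}
\end{prop}
\begin{proof}
We have $Q_kE_k=Q_kE_k\Pi^\top+Q_kE_ks_kz^\top$, where $\Pi z_1=0$ and $Q_kE_ks_k=Q_kD_ks_k$. Substitute this into Eq.~\eqref{eq:E}.
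\end{proof}

Thus one term leaves, and two terms that are linear in $D_k$ enter.
Both new terms vanish on a linear problem.
If $\operatorname{rank}E_0\le m$, then $\operatorname{rank}E_t\le q_t$, where
\[ q_t=\min\{m+t,n\}. \]
We call step $t$ \emph{growing} if $q_t<n$.
Number the terms from $0$ in order of arrival, so that those present at time $t$ are indexed by $\cI_t=\{t,\dots,t+q_t-1\}$.
Step $t$ removes the index $t$ and appends $t+q_t$.
If it is growing, it also appends $t+q_t+1$.
An index $k\ge m$ is therefore appended at step
\[
\nu(k)=\max\{t\ge0:t+q_t\le k\}=\max\{\lfloor(k-m)/2\rfloor,\;k-n\}.
\]

Both of our lower bounds use the following labeling of the queue:
\[
a_k=k+1\quad(k<m),\qquad a_{t+q_t}=a_t\quad(t\ge0),\qquad a_{t+q_t+1}=q_t+1\quad(t\text{ growing}).
\]
By induction, $(a_i)_{i\in\cI_t}$ lists each element of $[q_t]$ once, and the edges $a_i\to a_{i+1}$, $i\in\cI_t$, form a directed cycle on $[q_t]$.
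A growing step $t$ replaces the edge $a\to b$ by $a\to v\to b$, where
\begin{equation}\label{eq:abv}
a=a_t,\qquad b=a_{t+1},\qquad v=q_t+1.
\end{equation}
The other steps do not change the cycle.
We write $\pi(a)$ for the successor of $a$ in the final cycle on $[n]$.

\subsection{The Sequence of Orders}

\begin{defn}
Let $L_0=\dots=L_m=1$ and $L_{k+1}=L_k+L_{\nu(k)}$ for $k\ge m$.
\end{defn}

Let $\beta(j)$ be the number of partitions of $2j$ into powers of two.
Its recurrence and growth are recalled in Lemma~\ref{lem:mahler}.

\begin{prop}\label{prop:L}
For all $k\ge0$, we have $L_k\ge k-m+1$ and $L_k\ge\beta(k+m+1)/\beta(2m+1)$.
For $k\le2n-m+1$, we also have $L_k\le\beta(k+m+1)/\beta(m+1)$.
For fixed $m$ and $n$, the ratio $L_k/\tau_n^k$ stays between two positive constants.
\end{prop}
\begin{proof}
The first bound follows from $L_{k+1}\ge L_k+1$ for $k\ge m$.
The sequence $\beta_k=\beta(k+m+1)$ satisfies $\beta_{k+1}=\beta_k+\beta_{\lfloor(k-m)/2\rfloor}$ for $k\ge m$, and $\beta(m+1)\le\beta_k\le\beta(2m+1)$ for $k\le m$.
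Moreover, $\nu(k)\ge\lfloor(k-m)/2\rfloor$, with equality for $k\le2n-m$.
Since $L_k$ is nondecreasing, both comparisons with $\beta$ follow by induction.
For $k\ge2n-m$ we have $\nu(k)=k-n$, so $L_k$ and $\tau_n^k$ satisfy the same recurrence, whose coefficients are nonnegative.
\end{proof}

\section{Exact Convergence Orders With and Without Restart}

We first prove that \AAA{} has order at least $L_k$ after $k$ steps.
We then prove matching lower bounds for the random and greedy versions, and finally compare with the restarted method.

\subsection{Upper Bound for General Nonlinear Equations}

The next lemma adapts the standard analyses of the randomized range finder \cite{hmt} and of column-pivoted QR \cite{gu} to a matrix that changes at every step.

\begin{lemma}\label{lem:flush}
Assume the hypotheses of Lemma~\ref{lem:basic} and $\operatorname{rank}E_0\le m$. Then
\[ \norm{E_k}\le K2^tMr_t\qquad\text{for all }t\ge0\text{ and }k\ge t+q_t. \]
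For the greedy version, this holds with $K=5\sqrt n\,2^m$.
For the random version and $0<\delta<1$, it holds with probability at least $1-\delta$ with $K=2000\,m\delta^{-3/2}$.
\end{lemma}
\begin{proof}
Fix $t$, and put $q=q_t$ and $\sigma=2Mr_t$.
For $i\ge t$, let $A_i=Q_{i-1}\cdots Q_tE_t$ and $W_i=A_i-R_i$.
Eq.~\eqref{eq:E} gives $\norm{E_i-A_i}_F\le M\sum_{j=t}^{i-1}r_j$. Hence
\[ \norm{W_i}_F\le\sigma,\qquad \norm{E_k}\le\norm{A_{t+q}}+\sigma\quad(k\ge t+q). \]
Since $A_{j+1}s_j=Q_jW_js_j$, we also have
\begin{equation}\label{eq:As}
\norm{A_is_j}\le\norm{W_js_j}\qquad(t\le j<i).
\end{equation}

{\bf For the greedy method}, let $\alpha_i=\norm{R_is_i}$ and $\alpha=\min_{t\le i\le t+q}\alpha_i$.
We claim that $\alpha\le(2^{q+1}-1)\sigma$, and may assume $\alpha>0$.
The matrix $X_{ij}=u_i^\top A_is_j/\alpha_i$, $t\le i,j\le t+q$, has size $q+1$ and factors through $E_t$, so it is singular.
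Let $U$ be upper triangular with $U_{ij}=u_i^\top R_is_j/\alpha_i$ for $j\ge i$.
Its diagonal entries are $1$, and $|U_{ij}|\le1$ by the greedy rule.
Thus $|(U^{-1})_{ij}|\le2^{j-i-1}$ for $j>i$, and the absolute entries of $U^{-1}$ sum to at most $2^{q+1}-1$.
Every entry of $U-X$ has absolute value at most $\sigma/\alpha$, by Eq.~\eqref{eq:As} when $j<i$.
Taking $\ell_1$-norms in $y=U^{-1}(U-X)y$ for a nonzero $y\in\ker X$ proves the claim.

For the minimizing index $i$, the columns of $A_i$ have norm at most $\alpha+\sigma$.
Therefore $\norm{A_{t+q}}\le\sqrt n\,2^{q+1}\sigma$, and the bound follows from $q\le m+t$.

{\bf For the random method}, condition on $s_0,\dots,s_{t-1}$.
Let $V\in\RR^{n\times q}$ have orthonormal columns whose span contains the row space of $E_t$, and let $S=[s_t,\dots,s_{t+q-1}]$.
Then $V^\top S$ is a standard Gaussian square matrix, and $A_{t+q}=A_{t+q}VV^\top$ gives
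\[ \norm{A_{t+q}}\le\norm{A_{t+q}S}_F\,\norm{(V^\top S)^{-1}}. \]
The matrix $W_j$ is determined before $s_j$ is drawn, so Eq.~\eqref{eq:As} gives $\mathbb E\norm{A_{t+q}S}_F^2\le q\sigma^2$.
Put $\delta_t=\delta/((t+1)(t+2))$.
By Markov's inequality and Lemma~\ref{lem:gauss}, with probability at least $1-\delta_t$,
\[
\norm{A_{t+q}}+\sigma\le\sigma\sqrt{2q/\delta_t}\cdot4.7\sqrt q/\delta_t+\sigma\le16q\delta_t^{-3/2}Mr_t\le46m\delta^{-3/2}(t+1)^4Mr_t.
\]
It remains to use $(t+1)^4\le41\cdot2^t$ and $\sum_t\delta_t=\delta$.
\end{proof}

\begin{thm}\label{thm:upper}
Suppose that Assumptions~\ref{ass:lip} and~\ref{ass:inv} and Eq.~\eqref{eq:init} hold, and that $\operatorname{rank}(B_0-J_*)\le m$. Then
\begin{equation}\label{eq:upper}
\Gamma cMr_k\le2^{-k}(\Gamma cMr_0)^{L_k}\qquad\text{for all }k\ge0
\end{equation}
in the following cases.
\begin{enumerate}
\item {\bf For the greedy method}, with $\Gamma=20\sqrt n\,2^m$.
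\item {\bf For the random method}, with probability at least $1-\delta$, with $\Gamma=8000\,m\delta^{-3/2}$.
\end{enumerate}
\end{thm}
\begin{proof}
We have $\Gamma=4K$. Put $\rho_k=2^k\Gamma cMr_k$.
By Eq.~\eqref{eq:half}, $\rho_k\le\rho_0$ for $k\le m$.
For $k\ge m$ and $t=\nu(k)$, Eq.~\eqref{eq:half} and Lemma~\ref{lem:flush} give $r_{k+1}\le2K2^tcMr_tr_k$.
This says that $\rho_{k+1}\le\rho_k\rho_{\nu(k)}$, so $\rho_k\le\rho_0^{L_k}$ by induction.
\end{proof}

\begin{remark}
Fix $m$, and suppose that $\Gamma cMr_0\le1/2$.
By Proposition~\ref{prop:L}, the random version then satisfies $\log(r_0/r_k)\ge k^{(1/2-o(1))\log_2k}$ with probability at least $1-\delta$.
Neither this bound nor its hypotheses involve $n$.
The main theorem of \cite{ye} allows any rank, but assumes $ncMr_0\le1/24$ and compares iterates that are up to $n+1$ steps apart.
\end{remark}

\subsection{Exact Order of the Random Version}

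Consider the data $(J_*,H,Y,Z,\xi_0)$, where $H:\RR^n\times\RR^n\to\RR^n$ is symmetric and bilinear, $Y,Z\in\RR^{n\times m}$ and $\xi_0\in\RR^n$.
In this subsection, $F$ is any $C^3$ map with $F(x_*)=0$, $F'(x_*)=J_*$ and $F''(x_*)=H$.
We run the random version from
\[ B_0=J_*+YZ^\top,\qquad x_0=x_*+\eps\xi_0, \]
using the same directions for all $\eps>0$.
``Almost all data'' refers to Lebesgue measure.
Let $p_k$ be a unit vector parallel to $J_*^{-1}u_k$ (with $p_k=e_1$ if $u_k=0$), and put $\kappa_k=\norm{H[p_{k-1},\cdot]^\top u_k}$.

\begin{lemma}\label{lem:generic}
For almost all data, the following holds almost surely. As $\eps\to0$, each of
\[ r_k/\eps^{L_k}\quad(k\ge0),\qquad \norm{E_k}/\eps^{L_{\nu(k)}}\quad(k\ge m),\qquad \kappa_k\quad(k>n) \]
has a finite positive limit.
\end{lemma}
\begin{proof}
We show that the rescaled iterates are rational functions, and exhibit one point at which none of them vanishes.

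\emph{Step 1: a formal iteration.}
Treat the data and the directions as independent variables.
Add scalar variables $\lambda,\eps$, matrix variables $\Delta_k$ and vector variables $\Delta_k'$.
Define monomials in $\lambda$ and $\eps$ by
\[
\mu_0=\lambda\eps,\qquad\mu_{k+1}=\omega_k\mu_k,\qquad\omega_k=\lambda\quad(k<m),\qquad\omega_k=\mu_{\nu(k)}\quad(k\ge m).
\]
The degree of $\mu_k$ in $\eps$ is $L_k$.
For $i\in\cI_k$, the quotient $\omega_i/\omega_k$ is a monomial and $\mu_k/\omega_i$ is a nonconstant monomial.
Start from $E_0=\lambda YZ^\top$, write $x_k-x_*=\mu_k\xi_k$, and run the recursions \eqref{eq:E} and \eqref{eq:x} with
\begin{equation}\label{eq:taylor}
D_k=\mu_k\hat D_k,\qquad\hat D_k=H[\xi_k,\cdot]+\Delta_k,\qquad g_k=\mu_k^2\big(\tfrac12H[\xi_k,\xi_k]+\Delta_k'\big).
\end{equation}
The projector $u_ku_k^\top$ is rational in $R_ks_k$, so this is a rational recursion.

\emph{Step 2: a base point.}
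Set $\lambda$, $\eps$ and all $\Delta_k,\Delta_k'$ to zero. Set
\[ J_*=I,\qquad\xi_0=e_1,\qquad Y=[e_{a_1},\dots,e_{a_m}],\qquad Z=[e_{a_0},\dots,e_{a_{m-1}}]. \]
Put $H[e_j,e_j]=e_{\pi(j)}$ for $j\in[n]$.
For every growing step $t$, with $a,b,v$ as in Eq.~\eqref{eq:abv}, put
\[ s_t=e_a+e_v,\qquad H[e_a,e_v]=H[e_v,e_a]=e_v+e_b-e_{\pi(a)}. \]
This is consistent because $a<v$ and $v$ determines $t$.
Let $H$ vanish on all other pairs of coordinate vectors, and put $s_t=e_{a_t}$ at the other steps.

After a growing step, the successor of $a$ in the cycle is always at least $v$, and so differs from $b$.
For $v'>v$, the vector $H[e_a,e_{v'}]$ is either zero or $e_{v'}+e_{b'}-e_{\pi(a)}$, where $b'$ is such a later successor.
Hence
\begin{equation}\label{eq:H}
e_b^\top H[e_a,e_a]=0,\qquad e_b^\top H[e_a,e_v]=1,\qquad e_b^\top H[e_a,e_{v'}]=0\quad(v'>v).
\end{equation}
Call a rational function \emph{regular} if it has a denominator that does not vanish at the base point.
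Write $f\doteq f_0$ if $f$ is regular and takes the value $f_0$ there.

\emph{Step 3: the induction.}
We claim that, for every $k$, there are vectors $y_i,z_i$ (depending on $k$) with
\begin{equation}\label{eq:inv}
\xi_k\doteq e_{a_k},\qquad E_k=\sum_{i\in\cI_k}\omega_iy_iz_i^\top,\qquad y_i\doteq e_{a_{i+1}},\qquad z_i\doteq e_{a_i}.
\end{equation}
This holds for $k=0$.
Assume it for $k$, and put $a=a_k$, $b=a_{k+1}$ and $\cI'=\cI_k\setminus\{k\}$.
Then $B_k\doteq I$, the matrix $E_k/\omega_k$ is regular, and $\mu_k/\omega_k\doteq0$.
Eq.~\eqref{eq:x} gives $\xi_{k+1}\doteq e_b$.
Likewise $\hat u_k:=R_ks_k/\omega_k\doteq e_b$, so $Q_k\doteq I-e_be_b^\top$.

Since $z_k^\top s_k\doteq1$, Proposition~\ref{prop:queue} applies with $z=z_k/(z_k^\top s_k)\doteq e_a$ and gives
\[
E_{k+1}=\sum_{i\in\cI'}\omega_i(Q_ky_i)(\Pi z_i)^\top+\mu_k(Q_k\hat D_ks_k)z^\top+\mu_k\hat u_kh^\top,\qquad
h=\frac{\hat D_k^\top\hat u_k}{\hat u_k^\top\hat u_k}\doteq H[e_a,\cdot]^\top e_b.
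\]
The labels on the cycle are distinct, so $Q_ky_i\doteq e_{a_{i+1}}$ and $\Pi z_i\doteq e_{a_i}$ for $i\in\cI'$.
If $\alpha_i$ is regular, a summand $\alpha_i\Pi z_i$ of $h$ can be moved into the $i$th term.
This adds $(\mu_k/\omega_i)\alpha_i\hat u_k\doteq0$ to $Q_ky_i$, which does not affect Eq.~\eqref{eq:inv}.

If step $k$ is growing, Eq.~\eqref{eq:H} gives $h=h'+\sum_{i\in\cI'}\alpha_i\Pi z_i$ with constants $\alpha_i$ and $h'\doteq e_v$.
Also $\hat D_ks_k\doteq e_v+e_b$, so $Q_k\hat D_ks_k\doteq e_v$.
The two remaining terms, $\mu_k(Q_k\hat D_ks_k)z^\top$ and $\mu_k\hat u_kh'^\top$, are those required for the edges $a\to v$ and $v\to b$.

Otherwise, $z$ and the $\Pi z_i$ form a basis at the base point.
Hence $h=\alpha z+\sum_{i\in\cI'}\alpha_i\Pi z_i$ with regular coefficients.
Now $\pi(a)=b$, so $\alpha\doteq1$ and $Q_k\hat D_ks_k\doteq0$.
The remaining term $\mu_k(Q_k\hat D_ks_k+\alpha\hat u_k)z^\top$ is the one required for the edge $a\to b$.

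This proves Eq.~\eqref{eq:inv}. It also shows that $\hat u_k^\top H[J_*^{-1}\hat u_{k-1},s_k]\doteq1$ for $k>n$.

\emph{Step 4: genericity.}
Collect the denominators of all regular functions above.
Add the numerators of $\det B_k$, $\norm{\hat u_k}^2$, $\norm{\xi_k}^2$, $\norm{E_k/\omega_k}_F^2$ and, for $k>n$, $\hat u_k^\top H[J_*^{-1}\hat u_{k-1},s_k]$.
These countably many polynomials do not vanish at the base point.
They therefore remain nonzero polynomials after setting $\eps$ and all $\Delta_k,\Delta_k'$ to zero.
By Fubini's theorem, we can fix $\lambda\ne0$ so that none of them vanishes, for almost all data and directions.

For an actual run, define $\Delta_k,\Delta_k'$ by Eq.~\eqref{eq:taylor}.
If $\xi_0,\dots,\xi_k$ converge as $\eps\to0$, then Taylor's theorem gives $\Delta_j,\Delta_j'\to0$ for $j\le k$.
Step $k$ is then well defined for small $\eps$, and $\xi_{k+1}$ converges.
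By induction, all the quantities listed above have finite nonzero limits.
Renaming $(\lambda Y,\lambda\xi_0)$ as $(Y,\xi_0)$ completes the proof.
\end{proof}

Lemma~\ref{lem:generic} concerns a fixed number of steps.
To follow an entire run, we show that the vectors $u_k$ eventually cycle through a nearly fixed orthonormal basis.

\begin{thm}\label{thm:random}
For almost all data, the random version has the following properties.
\begin{enumerate}
\item Almost surely, for every $k$, the ratio $r_k/r_0^{L_k}$ has a finite positive limit as $\eps\to0$.
\item Suppose that $c\norm{B_0-J_*}<1/3$. There is a constant $C$ such that, with probability tending to one as $\eps\to0$,
\[
\big(\eps\log^{-C}(1/\eps)\big)^{L_k}\le r_k\le\big(\eps\log^C(1/\eps)\big)^{L_k}\qquad\text{for all }k\ge0.
\]
On this event, the R-order is exactly $\tau_n$.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 is contained in Lemma~\ref{lem:generic}.
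For part 2, take $\eps$ small enough for Lemma~\ref{lem:basic} to apply.
Put $\Lambda_k=(k+1)^2\log(1/\eps)$ and $\hat x_k=(x_k-x_*)/r_k$.
Constants $C$ may depend on $F$ and the data, but not on $k$, $\eps$ or the directions.
We write $\eta_k$ for any quantity of norm at most $\Lambda_k^C2^{-k}\eps$.
Shifting $k$ by a bounded amount only changes $C$.
For each fixed $C$, the sum of these bounds over $k$ is $O(\eps\log^C(1/\eps))$.

\emph{Step 1: a good event.}
Let $w_k$ be a unit normal to $s_{k-n+1},\dots,s_{k-1}$.
Whenever the indices are nonnegative, consider the conditions
\begin{gather}
\norm{s_k}\le\Lambda_k,\qquad\norm{R_ks_k}\ge\norm{R_k}/\Lambda_k,\qquad\norm{[s_{k-n},\dots,s_{k-1}]^{-1}}\le\Lambda_k,\label{eq:G1}\\
|u_{k-n}^\top D_ks_k|\ge\norm{D_k^\top u_{k-n}}/\Lambda_k,\qquad|w_k^\top p_{k-n-1}|\ge1/\Lambda_k.\label{eq:G2}
\end{gather}
The vector $s_k$ is independent of $(R_k,D_k,u_{k-n})$.
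The line spanned by $w_k$ is uniformly distributed and independent of $p_{k-n-1}$.
Together with Lemma~\ref{lem:gauss}, this shows that each condition fails with probability $O(1/\Lambda_k)$.
All of them therefore hold with probability $1-O(1/\log(1/\eps))$, and we assume this from now on.

For $k\ge n$, write $E_k=(E_kS)S^{-1}$ with $S=[s_{k-n},\dots,s_{k-1}]$.
The first row of $S^{-1}$ is parallel to $w_k^\top$.
By Eqs.~\eqref{eq:half} and \eqref{eq:hered}, there is a vector $f_k$ such that
\begin{equation}\label{eq:top}
\norm{E_k}\le\Lambda_k^Cr_{k-n},\qquad\norm{E_k-f_kw_k^\top}\le\Lambda_k^Cr_{k-n+1},\qquad r_{k+1}\le\Lambda_k^Cr_kr_{k-n}.
\end{equation}
In particular, $E_k=\eta_k$ and $r_{k+1}=\eta_kr_k$.
We will prove by induction that, for all $k\ge2n$,
\[
(\mathrm A_k)\quad\norm{E_k}\ge\Lambda_k^{-4}r_{k-n},\qquad\qquad(\mathrm B_k)\quad r_{k+1}\ge\Lambda_k^{-2}\norm{E_k}r_k.
\]
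By Lemma~\ref{lem:generic}, with probability tending to one, both inequalities and $\kappa_k\ge2/\log(1/\eps)$ hold for $2n\le k\le4n$.
We assume this as well.
The exponents in $(\mathrm A_k)$ and $(\mathrm B_k)$ are fixed, so the constants derived from them do not grow during the induction.

\emph{Step 2: consequences at one index.}
Let $k\ge2n$ and assume $(\mathrm A_k)$.
Then $r_i=\eta_k\norm{E_k}$ for $i>k-n$, so both $E_k$ and $R_k$ have the form $f_kw_k^\top+\eta_k\norm{E_k}$.
Eq.~\eqref{eq:G1} gives $u_k=\pm f_k/\norm{f_k}+\eta_k$, and Eq.~\eqref{eq:x} becomes
\begin{equation}\label{eq:next}
x_{k+1}-x_*=\norm{E_k}r_k\big(\pm(w_k^\top\hat x_k)J_*^{-1}u_k+\eta_k\big).
\end{equation}
If $(\mathrm B_k)$ also holds, it follows that
\begin{equation}\label{eq:dir}
\hat x_{k+1}=\pm p_k+\eta_k.
\end{equation}

Next, let $k-n<i<k$.
We have $R_{l+1}=Q_lR_l+D_l-D_{l+1}$, and Eq.~\eqref{eq:G1} gives $|u_i^\top u_l|\,\norm{R_l}\le\Lambda_l^2\norm{u_i^\top R_l}$.
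Hence
\[
\norm{u_i^\top R_{i+1}}\le2Mr_i,\qquad\norm{u_i^\top R_{l+1}}\le(1+\Lambda_l^2)\norm{u_i^\top R_l}+2Mr_l.
\]
Fewer than $n$ applications give $\norm{u_i^\top R_k}\le\Lambda_k^Cr_i$. Therefore
\begin{equation}\label{eq:orth}
u_i^\top u_k=\eta_k\qquad(k-n<i<k).
\end{equation}

\emph{Step 3: the induction.}
Let $k>4n$, and assume $(\mathrm A_l)$ and $(\mathrm B_l)$ for $2n\le l<k$.
For $3n\le l<k$, Eq.~\eqref{eq:orth} shows that both $u_{l-n},\dots,u_{l-1}$ and $u_{l-n+1},\dots,u_l$ are orthonormal bases up to an error $\eta_l$. Thus
\begin{equation}\label{eq:period}
u_l=\pm u_{l-n}+\eta_l,\qquad p_l=\pm p_{l-n}+\eta_l.
\end{equation}
It follows that $\kappa_l=\kappa_{l-n}+\eta_l$ for $3n<l<k$.
Summing these errors gives $\kappa_l\ge1/\log(1/\eps)$ for $2n\le l<k$.

Put $j=k-n$.
Taylor's theorem and Eqs.~\eqref{eq:dir} and \eqref{eq:period} give $\norm{D_j^\top u_{j-n}}=r_j(\kappa_j+\eta_k)$.
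By Eqs.~\eqref{eq:G2} and \eqref{eq:period}, $|u_j^\top D_js_j|\ge r_j(\Lambda_k^{-2}-|\eta_k|)$.
The update rule gives
\[
u_j^\top E_ks_j=u_j^\top D_js_j-\sum_{j<l<k}(u_j^\top u_l)\,u_l^\top R_ls_j.
\]
The sum is $\eta_kr_j$ by Eqs.~\eqref{eq:hered} and \eqref{eq:orth}.
Since $\norm{s_j}\le\Lambda_k$, this proves $(\mathrm A_k)$ for small $\eps$, uniformly in $k$.
Finally, Eqs.~\eqref{eq:dir} and \eqref{eq:period} give $\hat x_k=\pm p_{k-n-1}+\eta_k$.
By Eq.~\eqref{eq:G2}, $|w_k^\top\hat x_k|\ge1/(2\Lambda_k)$, and Eq.~\eqref{eq:next} proves $(\mathrm B_k)$.

\emph{Step 4: the exponents.}
By $(\mathrm A_k)$, $(\mathrm B_k)$ and Eq.~\eqref{eq:top}, we have $\Lambda_k^{-C}\le r_{k+1}/(r_kr_{k-n})\le\Lambda_k^C$ for $k\ge2n$.
Hence $d_k=|L_k^{-1}\log r_k-\log\eps|$ satisfies
\[ d_{k+1}\le\max\{d_k,d_{k-n}\}+C(\log\Lambda_k)/L_{k+1}\qquad(k\ge2n). \]
By Lemma~\ref{lem:generic}, $\max_{k\le2n}d_k\le\log\log(1/\eps)$ with probability tending to one.
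Since $L_k$ grows geometrically, $\sup_kd_k=O(\log\log(1/\eps))$.
This is the claimed estimate, and Proposition~\ref{prop:L} gives the R-order.
\end{proof}

\begin{remark}
Quadratic convergence in $N$ steps implies R-order at least $2^{1/N}$.
Since $\tau_n\to1$, no $N$ independent of $n$ makes \AAA{} $N$-step quadratically convergent, even when $m=1$.
For a linear problem with $m=1$, two steps give the exact solution.
\end{remark}

\subsection{Exact Worst-Case Order of the Greedy Version}

Greedy directions cannot be treated as free variables.
We instead prescribe a run and build the problem around it, a standard device for lower bounds (see, e.g., \cite{liuliwen}).

\begin{thm}\label{thm:greedy}
There are an absolute constant $M$ and constants $\gamma_m>0$, depending only on $m$, with the following property.
For all $n\ge m$ and $0<\eps\le100^{-m-3}$, there exist $F$, $x_0$ and $B_0$ such that $J_*=I$, the Jacobian is globally $M$-Lipschitz in the Frobenius norm, $r_0=\eps$, $\operatorname{rank}E_0=m$, $\norm{E_0}_F\le10^{-5}$, and the greedy version satisfies
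\[ (\gamma_m\eps)^{L_k}\le r_k\le(2\eps)^{L_k}\qquad\text{for all }k\ge0. \]
In particular, this run has R-order exactly $\tau_n$.
\end{thm}
\begin{proof}
Let $\theta=1/100$, $x_*=0$ and $x_0=\eps e_1$.
We prescribe $F(x_k)=x_k$ and $J(x_k)=I+D_k$, with $D_k$ chosen below.
Define weights
\[ \omega_i=\theta^{i+3}\quad(i<m),\qquad\omega_{t+q_t}=r_t,\qquad\omega_{t+q_t+1}=\theta r_t\quad(t\text{ growing}). \]
Put $N_k=\sum_{i\in\cI_k}\omega_ie_{a_{i+1}}e_{a_i}^\top$ and $B_0=I+N_0$.
We maintain the following properties at time $k$:
\begin{enumerate}
\item[(i)] $E_k=O_kN_k$ for an orthogonal matrix $O_k$ with $\norm{O_k-I}\le3\sum_{j=1}^k\theta^j$;
\item[(ii)] $e_{a_k}^\top x_k\ge\frac34r_k$, and $\frac12\omega_jr_j\le r_{j+1}\le2\omega_jr_j$ for $j<k$;
\item[(iii)] $\omega_{i+1}\le\theta\omega_i$ for $i+1<k+q_k$.
\end{enumerate}
They hold for $k=0$. Assume them at time $k$.
Then $r_{j+1}\le\theta^2r_j$ for $j<k$.
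Together with $r_0\le\theta\omega_{m-1}$, this gives (iii) at time $k+1$.
Moreover,
\begin{equation}\label{eq:ratio}
r_k\le2\theta^{k+1}\omega_k.
\end{equation}
Indeed, $r_k\le\theta^{2k+m+3}$ if $k<m$.
If $k\ge m$, then $r_k\le2\theta^{k+2}r_{k-1}$ and $\omega_k\ge\theta r_{\nu(k)}\ge\theta r_{k-1}$.

Put $a=a_k$, $b=a_{k+1}$ and $N'=N_k-\omega_ke_be_a^\top$.
If step $k$ is growing, let $v=q_k+1$ and $\phi=\arcsin(r_k/\omega_k)$.
Let $G$ be the rotation in the plane of $e_b$ and $e_v$ with $G^\top e_b=e_b\cos\phi+e_v\sin\phi$.
Define $O_{k+1}=O_kG$ and $D_k=r_kO_{k+1}(e_ve_a^\top+\theta e_be_v^\top)$.
Since $G^\top N'=N'$,
\[ R_k=O_{k+1}\big(N'+e_b(\omega_k\cos\phi\;e_a-\theta r_ke_v)^\top\big). \]
If the step is not growing, define $O_{k+1}=O_k$ and $D_k=r_kO_ke_be_a^\top$, so that
\[ R_k=O_{k+1}\big(N'+(\omega_k-r_k)e_be_a^\top\big). \]
In both cases, column $a$ of $R_k$ has norm at least $\omega_k/2$, and the other columns have norm at most $\theta\omega_k$.
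The greedy rule therefore selects $s_k=e_a$, and $u_k=O_{k+1}e_b$.
Eq.~\eqref{eq:E} gives $E_{k+1}=O_{k+1}N'+D_k=O_{k+1}N_{k+1}$.
By Eq.~\eqref{eq:ratio}, $\norm{G-I}\le3\theta^{k+1}$, which proves (i).

The next iterate is $x_{k+1}=(I+E_k)^{-1}O_kN_kx_k$.
Here $\norm{(I+E_k)^{-1}O_k-I}\le4\theta$, $\norm{N_k}=\omega_k$ and $\norm{N'}\le\theta\omega_k$.
Hence $x_{k+1}=\omega_kr_k(\alpha e_b+y)$ with $\frac34\le\alpha\le1$ and $\norm y\le5\theta$, which proves (ii).

For $k\ge m$, we have obtained $\frac\theta2r_kr_{\nu(k)}\le r_{k+1}\le2r_kr_{\nu(k)}$.
For $k\le m$, we have $r_k\le\eps$ and $\frac\theta2r_k\ge\gamma_m\eps$, where $\gamma_m=\frac\theta2\prod_{i<m}(\theta^{i+3}/2)$.
Induction applied to $\frac\theta2r_k$ and $2r_k$ gives the stated bounds.

It remains to construct $F$.
Fix a smooth function $\chi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$, and put
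\[ F(x)=x+\sum_{k\ge0}\chi\big(\norm{x-x_k}/r_k\big)\,D_k(x-x_k). \]
The supports of the summands are disjoint and avoid $0$.
Since $\norm{D_k}_F\le2r_k$, the product rule shows that the Jacobian of the $k$th summand has Frobenius norm $O(r_k)$ and Frobenius Lipschitz constant $O(1)$, with absolute constants.
Thus the series converges in $C^1$, and $F$ has the required regularity, values and derivatives.
\end{proof}

\subsection{The Gain From Restarting}

By \emph{restarting with period $T$}, we mean replacing $B_k$ by $B_0$ whenever $k$ is a multiple of $T$.
This requires no additional evaluations.

\begin{thm}\label{thm:restart}
Assume the hypotheses of Theorem~\ref{thm:upper}, together with $\Gamma cMr_0<1$ and $T\ge m+1$.
Then \AAA{} restarted with period $T$ satisfies $\Gamma cMr_{iT}\le(\Gamma cMr_0)^{L_T^i}$ for all $i\ge0$, and its R-order is at least
\[ L_T^{1/T}\ge(T-m+1)^{1/T}. \]
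For the random version, this holds with probability at least $1-2\delta$.
\end{thm}
\begin{proof}
The errors decrease, so Eq.~\eqref{eq:init} holds at the start of every cycle.
For the greedy version, apply Eq.~\eqref{eq:upper} to each cycle.
For the random version, apply it conditionally to cycle $i$ with failure probability $2^{-i}\delta$, that is, with $\Gamma_i=2^{3i/2}\Gamma$.
Since $T\ge2$,
\[ \Gamma_{i+1}cMr_{(i+1)T}\le2^{3/2-T}(\Gamma_icMr_{iT})^{L_T}\le(\Gamma_icMr_{iT})^{L_T}. \]
Induction gives the estimate.
The bound on the R-order follows from the monotonicity of $r_k$ and Proposition~\ref{prop:L}.
\end{proof}

\begin{remark}\label{rmk:gain}
The period $T=2m$ gives R-order at least $(m+1)^{1/(2m)}$ in every dimension.
Without restart, the runs in Theorems~\ref{thm:random} and~\ref{thm:greedy} have R-order $\tau_n$.
For small $\eps$, even the period $T=n$ is strictly faster on these problems whenever $n-m+1>\tau_n^n$, and it does not require knowing $m$.
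The number $y=\tau_n^n$ solves $\log y=n\log(1+1/y)$, so $y\sim n/\log n$.
Thus a rank deficiency of $(1+o(1))n/\log n$ in $B_0-J_*$ is enough for a restart to help.
\end{remark}

\section{Numerical Illustration}

Table~\ref{tab} lists the exponents for $m=1$ and any $n\ge12$.
The entries come from the recurrences proved above and are not floating-point measurements.
For $m=1$, a restart raises the R-order in every dimension $n\ge3$, since $\tau_n\le\tau_3<1.39<3^{1/3}$.
For $n=100$, we have $29<\tau_n^n<30$, so Remark~\ref{rmk:gain} applies to every $m\le71$.

\begin{table}[h]
\centering
\begin{tabular}{lrrrrrrrr}
\toprule
$k$&3&6&9&12&15&18&21&24\\
\midrule
No restart (exact)&3&7&15&28&47&77&119&180\\
Period $3$ (guaranteed)&3&9&27&81&243&729&2187&6561\\
\bottomrule
\end{tabular}
\caption{The order of $r_k$ in $r_0$ when $B_0-J_*$ has rank one.}\label{tab}
\end{table}

\section{Conclusion}

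We have determined the order of \AAA{} for every number of steps, every dimension and every positive rank of the initial Jacobian error.
The order follows the binary partition function for $2n-m$ steps and grows like $\tau_n^k$ afterwards.
The updates gradually turn a low-rank error into one of full rank, and a restart prevents this.
Our results are local and assume exact arithmetic, and the gain from restarting is proved only for an exactly rank-deficient error.
For the greedy version, we proved sharpness in the worst case.
Whether it also has these exponents on almost every smooth problem remains open.

\appendix
\section{Useful Lemmas}

\begin{lemma}[Theorem 3.3 of \cite{sst}]\label{lem:gauss}
If $G\in\RR^{q\times q}$ has independent standard normal entries, then $\mathbb P(\norm{G^{-1}}\ge x)\le2.35\sqrt q/x$ for all $x>0$.
\end{lemma}

\begin{lemma}[Binary partitions; \cite{mahler,debruijn}]\label{lem:mahler}
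We have $\beta(0)=1$ and $\beta(j)=\beta(j-1)+\beta(\lfloor j/2\rfloor)$ for $j\ge1$.
As $j\to\infty$, $\log\beta(j)\sim(\log j)^2/(2\log2)$.
\end{lemma}

\end{document}
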